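# Error-Correcting Likelihood Estimation in Masked Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

The I-MDCE relation of Jeon et al. (2025) expresses the log-likelihood of a length-$L$ sequence through optimal denoising losses, summed over all masks. A wrong prediction on one mask can move this sum arbitrarily. We determine how much corruption the denoiser can tolerate when its outputs are decoded instead of averaged. Suppose that an unknown set of masks, of probability at most $\delta$ at every noise level, receives arbitrary predictions. We prove that the optimal breakdown point is
$$\delta^\star(L)=\frac{1+o(1)}{\sqrt{2\pi L}}.$$
Below this threshold the likelihood can be recovered exactly, and stably under small errors on the other masks. Above it, an explicit example forces unbounded error on every estimator. The median of chain-rule estimates, by comparison, breaks down at $\Theta(1/L)$. We also show that for every $\gamma>0$, one parallel round of quasi-polynomially many forward passes gives exact recovery at $\delta=L^{-1/2-\gamma}$.

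## 1 Introduction

Masked diffusion models learn to predict hidden tokens from any subset of visible ones (Ou et al., 2025; Nie et al., 2025). These predictions describe a sequence with great redundancy. An autoregressive model gives one factorization of its probability, while an exact masked denoiser gives $L!$.

Jeon et al. (2025) showed that the optimal denoising cross-entropy, integrated over noise levels, equals the negative log-likelihood (NLL). They derived time-free, conditional and ratio estimators from this identity and used them to audit individual sequences. The identity requires the true conditional distribution on every mask. A learned denoiser may instead be accurate on most masks and badly wrong on a few, with nothing to indicate which.

In this work, we ask how far exact likelihood estimation extends to such denoisers. We first prove an isoperimetric inequality for masks. It implies that two distributions assigning different probabilities to a sequence must disagree, at some noise level, on masks of total probability at least $(1-o(1))\sqrt{2/(\pi L)}$. The denoiser's outputs thus form an error-correcting code for the likelihood. A secret-sharing example shows that the constant is optimal.

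We then turn to the number of forward passes. Near the threshold, a random unmasking order can meet about $\sqrt L$ corrupted masks, so sampling orders and discarding outliers fails. We construct a recursive decoder on random grids of subcubes. It approaches the optimal exponent $1/2$ with quasi-polynomially many passes. Both results extend to conditional likelihoods and likelihood ratios, and neither makes a structural assumption on the data distribution.

## 2 Preliminaries

### 2.1 Masked Diffusion and the Time-Free Formula

Let $p_0$ be a distribution on $[N]^L$ with $N,L\ge2$, and fix $\mathbf x$ with $p_0(\mathbf x)>0$. We identify a mask with its set $I\subsetneq[L]$ of unmasked positions and write $\tilde{\mathbf x}^I$ for the masked sequence. At noise level $\lambda$, the unmasked set has law
$$\mu_\lambda(I)=\lambda^{L-|I|}(1-\lambda)^{|I|}.$$
For a predictor $c$ and $i\notin I$, put
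$$f(I)=-\log p_0(\mathbf x^I),\qquad \omega(I,i)=-\log c(\tilde{\mathbf x}^I)_{i,x^i}.$$
One forward pass returns $\omega(I,i)$ for all $i\notin I$. We have $f(\emptyset)=0$, and the NLL is $f([L])$.

For the optimal predictor, $\omega(I,i)=f(I\cup\{i\})-f(I)$. The time-free formula of Jeon et al. (2025, Theorem 4.1) then reads
$$f([L])=\sum_{I\subsetneq[L]}\frac{|I|!\,(L-|I|-1)!}{L!}\sum_{i\notin I}\omega(I,i).\tag{1}$$

### 2.2 Corrupted Denoisers and the Breakdown Point

For a set $B$ of masks, let $\|B\|=\max_{\lambda\in[0,1]}\mu_\lambda(B)$. We call $c$ **$(\delta,\eta)$-accurate** for $p_0$ at $\mathbf x$ if some $B$ with $\|B\|\le\delta$ satisfies
$$\big|\omega(I,i)-\big(f(I\cup\{i\})-f(I)\big)\big|\le\eta\qquad\text{for all }I\notin B,\ i\notin I.\tag{2}$$
Predictions on $B$ are arbitrary, and infinite losses are read as $0$. An estimator knows $\mathbf x,\delta,\eta$ and may query $c$, but it does not know $B$.

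The *breakdown point* of an estimator is the supremum of those $\delta$ for which its error is bounded, with probability at least $2/3$, uniformly over $(\delta,0)$-accurate instances. Let $\delta^\star(L)$ be the supremum of this quantity over estimators.

### 2.3 Existing Estimators

**Averaging.** One mask of size $\lfloor L/2\rfloor$ can change (1) by any amount. Such a mask has probability at most $2^{1-L}$ at every noise level.

**Median over orders.** Every unmasking order gives a chain-rule value for the NLL (Uria et al., 2014). For a uniform order, the expected number of corrupted masks visited is
$$\sum_{I\in B}\binom L{|I|}^{-1}=(L+1)\int_0^1\mu_\lambda(B)\,d\lambda.\tag{3}$$
The median over orders is therefore exact when $\eta=0$ and $\delta<1/(2L+2)$.

This is the right order of magnitude for the median. Independently corrupt each mask with $L/4\le|I|\le3L/4$ with probability $10/L$, by greatly increasing its losses. With high probability $\|B\|\le11/L$, while the expected fraction of uncorrupted orders is $e^{-5}+o(1)$.

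## 3 The Breakdown Point of Likelihood Estimation

This section determines $\delta^\star(L)$. Proofs are collected in Appendix C.

### 3.1 Recovery: An Isoperimetric Inequality for Masks

For a family $\mathcal A\subseteq2^{[L]}$, define
$$\partial\mathcal A=\{I:\ \mathbf 1_{\mathcal A}(I\cup\{i\})\ne\mathbf 1_{\mathcal A}(I)\text{ for some }i\notin I\}.$$
These are the masks whose losses change when a nonzero constant is added to $f$ on $\mathcal A$. Let $U=\Phi'\circ\Phi^{-1}$, where $\Phi$ is the standard normal distribution function. It is concave and symmetric about $1/2$, with $U(0)=0$, $U(1/2)=1/\sqrt{2\pi}$ and $UU''=-1$.

**Lemma 3.1 (Mask Isoperimetry).** *As $L\to\infty$, uniformly over $\lambda\in[0,1]$ and all families $\mathcal A$,*
$$\mu_\lambda(\partial\mathcal A)\ge\frac{2U(\mu_\lambda(\mathcal A))-o(1)}{\sqrt L}.$$

A family that contains $[L]$ but not $\emptyset$ has probability $1/2$ at some noise level, and its boundary is large there. This suggests the following estimator. Choose any $\hat f:2^{[L]}\to\mathbb R$ with $\hat f(\emptyset)=0$ that satisfies (2) in place of $f$, for some exceptional set $\hat B$ with $\|\hat B\|\le\delta$. Output $\hat f([L])$.

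**Theorem 3.2 (Exact and Stable Recovery).** *Fix $\varepsilon\in(0,1)$, let $L$ be sufficiently large, and let $\delta\le(1-\varepsilon)/\sqrt{2\pi L}$. For every $(\delta,\eta)$-accurate predictor,*
$$\big|\hat f([L])+\log p_0(\mathbf x)\big|\le70\,\varepsilon^{-2}L\eta.$$
*In particular, recovery is exact when $\eta=0$.*

An error of $L\eta$ is unavoidable even for $\delta=0$. Indeed, one predictor can be $(0,\eta)$-accurate for two product distributions whose token losses at $\mathbf x$ differ by $2\eta$. Below the threshold, the corrupted masks therefore cost only a constant factor.

### 3.2 Impossibility: Hiding the Likelihood in One Layer

Let $\ell=\lfloor L/2\rfloor$ and
$$\delta_L=\Big\lceil\tfrac12\tbinom L\ell\Big\rceil\Big(\frac\ell L\Big)^{\ell}\Big(1-\frac\ell L\Big)^{L-\ell}=\frac{1+o(1)}{\sqrt{2\pi L}}.$$

**Theorem 3.3 (Matching Impossibility).** *For every $M>0$ there are distributions $p,p'$, a sequence $\mathbf x$ with $\log p(\mathbf x)-\log p'(\mathbf x)=M$, and one predictor that is $(\delta_L,0)$-accurate at $\mathbf x$ for both. If $N\ge2L$, the distributions can be given the same support, with the predictor $(\delta_L,0)$-accurate for both at every sequence in that support.*

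The second statement shows that accurate predictions on other sequences do not help.

**Corollary 3.4 (Sharp Breakdown Point).** *For every alphabet size $N\ge2$, we have $\delta^\star(L)=(1+o(1))/\sqrt{2\pi L}$.*

## 4 Extending Recovery: Fewer Passes and Other Targets

### 4.1 Quasi-Polynomial Decoding: An Algorithm

The estimator of Theorem 3.2 reads every mask. Any deterministic estimator that tolerates corruption $\delta$ needs more than $\delta2^{L-1}$ passes (Appendix C.3). Randomization removes the exponential cost. Below, $C$ denotes an absolute constant that may change between occurrences.

**Theorem 4.1 (Recovery from Few Passes).** *For every integer $1\le d\le\log L$, there is a randomized estimator that uses*
$$\exp\big(Cd\,L^{1/d}\log L\big)$$
*nonadaptive forward passes. It returns $-\log p_0(\mathbf x)$ exactly, with probability at least $1-1/L$, whenever the predictor is $(\delta,0)$-accurate with*
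$$\delta\le L^{-1/2}(C\log L)^{-2d}.$$
*In particular, for fixed $\gamma\in(0,1/2)$ and large $L$, corruption $L^{-1/2-\gamma}$ can be corrected with $\exp((\log L)^{O(1/\gamma)})$ passes.*

**Difference decoding.** The main task is to estimate $f(v)-f(u)$ for two random masks at the same noise level. An *instance of dimension $n$* consists of a function $f:\{0,1\}^n\to\mathbb R$, a vertex set $B$ of density $\beta$, and a real value $\omega(u,v)$ on each oriented edge. We require $\omega(u,v)=f(v)-f(u)$ whenever $u,v\notin B$, and set $\omega(u,u)=0$.

An *$(A,Q)$-decoder*, with $A,Q\ge1$, receives two vertices $u,v$ and nonadaptively reads at most $Q$ edges. On every instance, for independent uniform $u,v$, its output must differ from $f(v)-f(u)$ with probability at most $A\beta$. Summing along a shortest path gives $A=O(n)$, and we want $A$ close to $\sqrt n$.

**Proposition 4.2 (Dimension Step).** *Let $n=bR$ for integers $b\ge2$ and $R\ge1$. An $(A,Q)$-decoder in dimension $R$ yields a $(C\sqrt b\,A\log^2n,\ n^{Cb}Q)$-decoder in dimension $n$.*

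**From points to subcubes.** We run the smaller decoder inside parallel subcubes, so that only subcubes dense in errors remain unreliable. The first lemma shows that a walk rarely meets these. A *lazy walk* starts at a uniform vertex. At each step it chooses a uniform coordinate and flips it with probability $1/2$.

**Lemma 4.3 (Random Subcube Smoothing).** *Let $Y:\{0,1\}^n\to[0,\infty)$ and $R\le n$. Draw $r$ uniformly from $\{0,\dots,R-1\}$ and then a uniform $r$-set $T\subset[n]$. Let $Y_T$ be the average of $Y$ over the coordinates in $T$. An independent lazy walk $w_1,\dots,w_m$ meets $\{Y_T\ge1\}$ with probability at most $C(1+m/R)\,\mathbb EY$.*

**From paths to grids.** We connect the subcubes by a grid $\Gamma=[m]^b$ with the uniform measure. A *line in direction $a$* is obtained by fixing all coordinates except the $a$-th. For a family $\mathcal L$ of lines, define
$$\operatorname{cost}(\mathcal L)=\min_\rho\ \mathbb E_{t\in\Gamma}\|\rho(t)\|_2.$$
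The minimum is over maps $\rho:\Gamma\to[0,\infty)^b$ such that $\rho_a$ has mean at least $1$ on every direction-$a$ line of $\mathcal L$. This cost is monotone and subadditive.

**Lemma 4.4 (Line Isoperimetry).** *If $h:\Gamma\to\mathbb R$ is constant on every line outside $\mathcal L$, then independent uniform $t,t'\in\Gamma$ satisfy*
$$\mathbb P\big(h(t)\ne h(t')\big)\le4\operatorname{cost}(\mathcal L).$$

We map the grid into the cube by
$$Z(t)=S_1(t_1)\oplus\cdots\oplus S_b(t_b),\tag{4}$$
where $S_1,\dots,S_b$ are independent lazy walks. Write $H_m$ for the $m$-th harmonic number.

**Lemma 4.5 (Cost on a Random Grid).** *Fix $K\subseteq\{0,1\}^n$, and let $\mathcal L_K$ be the family of lines whose image under $Z$ meets $K$. Then*
$$\mathbb E\operatorname{cost}(\mathcal L_K)\le\sqrt b\,H_m\,\mathbb P(\text{a lazy walk }w_1,\dots,w_m\text{ meets }K).$$

A union bound along one path through the grid would cost a factor $b$. Lemmas 4.4 and 4.5 replace it by $O(\sqrt b\,H_m)$.

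### 4.2 Conditional Likelihoods and Ratios: An Application

**Corollary 4.6 (Conditional and Ratio Estimation).** *For disjoint index sets $I_1,I_2$, Theorems 3.2 and 4.1 apply to $-\log p_0(\mathbf x^{I_1}\mid\mathbf x^{I_2})$, with $L$ replaced by $|I_1|$ and only the positions in $I_1$ noised. They also apply to $\log(p_0(\mathbf y)/p_0(\mathbf x))$ if the predictor is accurate at both sequences, with the error bound, pass count and failure probability doubled. For $N\ge2L$, the optimal breakdown point for ratios is again $(1+o(1))/\sqrt{2\pi L}$.*

In prompt–response scoring, the tolerable corruption thus depends only on the length of the response.

## 5 Conclusion

A masked denoiser determines the likelihood exactly under corruption up to $(1+o(1))/\sqrt{2\pi L}$ at each noise level, and no estimator tolerates more. The exponent $1/2$ can be approached with quasi-polynomially many parallel passes. Whether polynomially many passes suffice remains open.

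## A Related Works

**Likelihood estimation.** Formula (1) has precursors in Ou et al. (2025) and Nie et al. (2025). Turok et al. (2026) evaluate the likelihood of a sampler with deterministic unmasking, which incorporates every prediction error on its path. Chen and Wang (2026) prove sampling lower bounds for approximate denoisers. We know of no earlier guarantee for recovering the data likelihood from unidentified corrupted masks. The median in Section 2.3 is the best baseline we can extract from earlier methods. Breakdown points go back to Hampel (1971).

**Synchronization and codes.** Recovering a function from corrupted edge differences is a group synchronization problem. Abbe et al. (2018) use a multiscale procedure for independent noise on grids, and Lerman and Shi (2022) use cycle consistency against adversarial errors. In our setting errors are budgeted by vertices, and the decoder reads a vanishing part of the graph. The large-alphabet example in Theorem 3.3 is a form of Shamir's (1979) scheme. Chen et al. (2025) use Reed–Solomon codes in lower bounds for unmasking schedules.

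**Tools.** Lemma 3.1 is related to the vertex isoperimetric theorem of Harper (1966) and its weighted version for monotone families by Bollobás and Leader (1991). We need arbitrary families and a one-sided boundary. Lemma 4.4 is a variant of Talagrand's (1993) inequality, and both of these proofs follow the inductive method of Bobkov (1997). Lemma 4.3 combines the telescoping argument of the pinning lemma (Montanari, 2008) with forward–backward martingales (Lyons and Zheng, 1988; Naor et al., 2006).

## B Discussion and Limitations

**Conceptual intuition.** The chain rule only reveals tokens, so it cannot go around a corrupted mask. A decoder may also hide tokens again and subtract their losses. To defeat it, the errors must cover half of a surface separating $\emptyset$ from $[L]$. The middle layer is asymptotically the cheapest such surface.

**Limitations.** The accuracy assumption concerns the sequence being scored and must hold at every noise level. If only $\int_0^1\mu_\lambda(B)\,d\lambda$ is bounded, then (3) and the example in Theorem 3.3 give the smaller threshold $(1+o(1))/(2L)$. We do not test whether trained networks satisfy the assumption. Theorem 4.1 is proved for $\eta=0$, and it bounds forward passes rather than the time spent processing them.

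## C Proofs of Theorems

We use two standard facts.

**Speed of the mask law.** Put $\nu_\theta=\mu_{\cos^2\theta}$ for $\theta\in[0,\pi/2]$. This family has Fisher information $4L$. An indicator has variance at most $1/4$, so Cauchy–Schwarz gives
$$|\nu_\theta(\mathcal A)-\nu_{\theta'}(\mathcal A)|\le\sqrt L\,|\theta-\theta'|\qquad\text{for every }\mathcal A.\tag{5}$$

**Concentration (Hoeffding, 1963).** Suppose that indicators with means at most $p$ are partitioned into groups of size $s$, each group consisting of independent variables. Their overall average $W$ satisfies
$$\mathbb P(W\ge1/20)\le(55p)^{s/20}.\tag{6}$$
Indeed, Jensen's inequality across groups gives $\mathbb Ee^{\tau sW}\le\exp(sp\,e^\tau)$ for $\tau\ge0$. For $0<p\le1/20$, take $e^\tau=1/(20p)$. The other cases are trivial.

### C.1 Lemma 3.1

Fix $\zeta\in(0,1/4)$ and let $J(a)=U(\zeta+(1-2\zeta)a)-U(\zeta)$. This function is smooth and concave on $[0,1]$ and vanishes at both ends. It satisfies $0\le J\le1$ and $J|J''|\le1$. Let $M\ge1$ bound its first three derivatives in absolute value, and define
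$$\sigma_0=4M,\qquad\sigma_{n+1}=\sigma_n\Big(1-\frac{\sigma_n}{8(\sigma_n-M)^3}\Big)^{-1}.$$
Then $\sigma_n\uparrow\infty$ and $\sigma_{n+1}^2-\sigma_n^2\to1/4$, so $\sigma_n\sim\sqrt n/2$. We prove by induction that, in dimension $n$,
$$\mu_\lambda(\partial\mathcal A)\ge J(\mu_\lambda(\mathcal A))/\sigma_n.\tag{7}$$
Both sides vanish for $n=0$.

In dimension $n+1$, let $\mathcal A_0$ and $\mathcal A_1$ be the sections in which the last position is masked and unmasked. Let their measures be $a_0,a_1$, and put $a=\lambda a_0+(1-\lambda)a_1$, $s=|a_1-a_0|$ and $\sigma=\sigma_n$. The two sections of $\partial\mathcal A$ are $\partial\mathcal A_0\cup(\mathcal A_0\triangle\mathcal A_1)$ and $\partial\mathcal A_1$. Hence
$$\sigma\mu_\lambda(\partial\mathcal A)\ge\lambda J(a_0)+(1-\lambda)J(a_1)+\lambda\big(\sigma s-J(a_0)\big)_+.$$

Set $\psi(t)=\frac12t^2(|J''(a)|+Mt)$ and $s_*=J(a)/(\sigma-M)$. On $[0,1]$ we have $0\le\psi'\le3M$. Taylor's theorem gives
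$$\begin{aligned}\lambda J(a_0)+(1-\lambda)J(a_1)&\ge J(a)-\lambda(1-\lambda)\psi(s)\\&\ge J(a)-\tfrac14\psi(s_*)-3M\lambda(s-s_*)_+.\end{aligned}$$
Since $J(a_0)\le J(a)+Ms$ and $\sigma\ge4M$,
$$\big(\sigma s-J(a_0)\big)_+\ge(\sigma-M)(s-s_*)_+\ge3M(s-s_*)_+.$$
Combining these bounds and using $J|J''|\le1$ and $J\le1$, we obtain
$$\sigma\mu_\lambda(\partial\mathcal A)\ge J(a)-\tfrac14\psi(s_*)\ge J(a)\Big(1-\frac{1+M/(\sigma-M)}{8(\sigma-M)^2}\Big)=\frac{\sigma J(a)}{\sigma_{n+1}}.$$
This proves (7). As $\zeta\to0$, $J$ converges uniformly to $U$, and the lemma follows. ∎

### C.2 Theorem 3.2

A feasible $\hat f$ exists, since $f$ is one. Let $h=\hat f-f$ and $D=B\cup\hat B$, and write $\kappa=\sqrt{2/(\pi L)}$. Then $h(\emptyset)=0$ and $\|D\|\le(1-\varepsilon)\kappa$. For $I\notin D$ we have $|h(I\cup\{i\})-h(I)|\le2\eta$. Replacing $h$ by $-h$ if needed, assume $h([L])\ge0$.

For $0<t<h([L])$, let $\mathcal A_t=\{h>t\}$. Its $\nu_\theta$-measure moves from $0$ to $1$ as $\theta$ runs from $0$ to $\pi/2$. By (5), it lies within $\varepsilon/4$ of $1/2$ on an interval of length at least $\varepsilon/(2\sqrt L)$.

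By concavity, $U\ge(1-\varepsilon/2)U(1/2)$ on this range of measures. Lemma 3.1 therefore gives $\nu_\theta(\partial\mathcal A_t)\ge(1-3\varepsilon/4)\kappa$ on the interval, for large $L$. Thus
$$\int_0^{\pi/2}\nu_\theta(\partial\mathcal A_t\setminus D)\,d\theta\ge\frac{\varepsilon}{2\sqrt L}\cdot\frac{\varepsilon\kappa}4\ge\frac{\varepsilon^2}{11L}.$$
A mask $I\notin D$ belongs to $\partial\mathcal A_t$ only if $|t-h(I)|\le2\eta$. Integrating over $t$ gives
$$h([L])\,\frac{\varepsilon^2}{11L}\le4\eta\cdot\frac\pi2.$$
Since $22\pi<70$, the theorem follows. ∎

### C.3 Theorem 3.3 and Corollaries 3.4 and 4.6

It suffices to find $p,p'$ whose conditionals differ only on masks of size $\ell$. Split those masks into two nearly equal halves. Let $c$ follow $p$ on one half, $p'$ on the other, and their common conditionals on all other masks. Each half has norm at most $\delta_L$, so $c$ is accurate for both distributions.

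**Binary example.** Take $\mathbf x=1^L$. For $0<a\le1$, define
$$q_a(I)=(2L)^{-|I|}a^{\mathbf 1[|I|>\ell]}.$$
Give the binary sequence with ones exactly on $S$ the mass $\sum_{I\supseteq S}(-1)^{|I\setminus S|}q_a(I)$. This is at least $q_a(S)\big(2-(1+\frac1{2L})^L\big)>0$. By Möbius inversion, the masses form a distribution $p_a$ with $p_a(\mathbf x^I)=q_a(I)$.

Its conditionals on maskings of $\mathbf x$ depend on $a$ only when $|I|=\ell$. Take $p=p_1$ and $p'=p_{e^{-M}}$.

**Accuracy at every sequence.** Choose a prime $q\in[L,2L]$. Draw a polynomial over $\mathbb F_q$ of degree at most $\ell$. Its degree-$\ell$ coefficient has a full-support law $\pi$, and its other coefficients are independent and uniform. The sequence lists its values at $L$ distinct points.

Any $\ell$ values are jointly uniform, and any $\ell+1$ determine the polynomial. The conditionals therefore depend on $\pi$ only when $|I|=\ell$. A sequence whose degree-$\ell$ coefficient is $s$ has probability $\pi(s)q^{-\ell}$. Take $\pi$ uniform, and let $\pi'$ give mass $e^{-M}/q$ to $0$ and equal masses to the other elements. The zero sequence is the required $\mathbf x$.

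**Consequences.** Since $M$ is arbitrary, no estimator has bounded error at $\delta_L$. Together with Theorem 3.2, this proves Corollary 3.4.

The positive statements of Corollary 4.6 follow by applying the theorems to the conditional distribution, or to each of the two sequences. For its last statement, take $\mathbf y$ in the polynomial example with nonzero degree-$\ell$ coefficient. The two log-ratios then differ by at least $M$.

Finally, suppose a deterministic estimator makes at most $\delta2^{L-1}$ passes on the exact predictor for $p$. The queried masks of size $\ell$ have norm at most $\delta$. The same transcript is thus produced by a predictor that is $(\delta,0)$-accurate for $p'$ at $\mathbf x$, and the error is unbounded. ∎

### C.4 Lemma 4.3

Fix $T$. Put $G=\min(Y_T,1)$ and $\mathcal E_T=\mathbb E(G(w_2)-G(w_1))^2$, and let $P$ be the transition operator of the walk. Then
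$$G(w_{i+1})-G(w_{i-1})=\big[G(w_{i+1})-PG(w_i)\big]-\big[G(w_{i-1})-PG(w_i)\big].$$
The first brackets are martingale differences. By reversibility, the second are martingale differences in reversed time. Each has second moment at most $\mathcal E_T$.

Sum over even $i$ and apply Doob's inequality in both directions. The forward partial sums contribute $2\sqrt{m\mathcal E_T}$. The others are differences of two backward partial sums and contribute $4\sqrt{m\mathcal E_T}$. Hence
$$\Big\|\max_{j\text{ odd}}|G(w_j)-G(w_1)|\Big\|_2\le6\sqrt{m\mathcal E_T}.$$
To reach $G=1$ at an odd time, either $G(w_1)\ge1/2$ or this maximum is at least $1/2$. Treating even times in the same way gives
$$\mathbb P\big(\max_jG(w_j)=1\ \big|\ T\big)\le4\,\mathbb EY+288\,m\mathcal E_T.\tag{8}$$

It remains to average $\mathcal E_T$. For $y\ge0$, let $\bar y=\min(y,1)$ and $\Psi(y)=2\bar yy-\bar y^2$, so that $0\le\Psi(y)\le2y$. For $t\in[0,1]$,
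$$\Psi(y)\ge2ty-t^2+(\bar y-t)^2.$$
Taking $t=\min(\frac{y+y'}2,1)$ and averaging over $y,y'$ yields
$$\frac{\Psi(y)+\Psi(y')}2-\Psi\Big(\frac{y+y'}2\Big)\ge\frac{(\bar y-\bar y')^2}4.$$
Apply this to the values of $Y_T$ at two vertices differing in a uniform coordinate $i\notin T$. Their mean is the value of $Y_{T\cup\{i\}}$. Flips inside $T$ do not change $G$. Writing $\psi_r=\mathbb E\Psi(Y_T)$ for a uniform $r$-set $T$, we obtain
$$\mathbb E[\mathcal E_T\mid r]\le4(\psi_r-\psi_{r+1}).$$
Averaging over $r$ gives $\mathbb E\mathcal E_T\le4\psi_0/R\le8\,\mathbb EY/R$. Substitute this into (8). ∎

### C.5 Lemma 4.4

First let $h$ take values in $\{0,1\}$, and let $\rho$ be feasible for $\mathcal L$. Write $\mathbb E_a$ for conditional expectation given $t_1,\dots,t_a$. Put $F_a=\mathbb E_ah$ and $V_a=F_a(1-F_a)$.

Fix $t_1,\dots,t_{a-1}$. The oscillation of $F_a$ in $t_a$ is at most the conditional probability that the direction-$a$ line lies in $\mathcal L$. That probability is at most $\mathbb E_{a-1}\rho_a$. Consequently,
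$$0\le V_{a-1}-\mathbb E_{a-1}V_a=\operatorname{Var}(F_a\mid t_1,\dots,t_{a-1})\le(\mathbb E_{a-1}\rho_a)^2.$$
Since $V_{a-1}+\mathbb E_{a-1}V_a\le1$, this gives
$$V_{a-1}^2\le(\mathbb E_{a-1}V_a)^2+(\mathbb E_{a-1}\rho_a)^2.$$
Starting from $V_b=0$, backward induction and convexity of the Euclidean norm show that
$$V_{a-1}\le\mathbb E_{a-1}\|(\rho_a,\dots,\rho_b)\|_2.$$
Thus $\operatorname{Var}h\le\operatorname{cost}(\mathcal L)$.

For general $h$, let $\chi$ assign independent fair bits to its values. Then $\mathbb P(h(t)\ne h(t'))=4\,\mathbb E_\chi\operatorname{Var}(\chi\circ h)$, and the binary case applies to each $\chi\circ h$. ∎

### C.6 Lemma 4.5

Let $N_a(t)$ count the grid points on the direction-$a$ line through $t$ that $Z$ maps into $K$. Set $\rho_a(t)=m/N_a(t)$ if $Z(t)\in K$, and $\rho_a(t)=0$ otherwise. This map is feasible for $\mathcal L_K$.

Take $t$ uniform. The vertex $z=Z(t)$ is uniform and independent of $t$ and of all increments of the walks. Given $z\in K$ and $t_a=i$, we therefore have $N_a(t)=1+N^-+N^+$. Here $N^-$ and $N^+$ count the visits to $K$ after time zero by independent walks from $z$, of $i-1$ and $m-i$ steps.

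Let $q_s(z)$ be the expectation of $1/(1+\text{number of such visits in }s\text{ steps})$. Since $(1+N^-+N^+)^2\ge(1+N^-)(1+N^+)$,
$$\mathbb E[\rho_a^2\mid z]\le\mathbf 1_K(z)\,m\sum_{i=1}^mq_{i-1}(z)\,q_{m-i}(z)\le\mathbf 1_K(z)\Big(\sum_{s=0}^{m-1}q_s(z)\Big)^2.$$
The last step is Chebyshev's sum inequality, as $q_s(z)$ is nonincreasing in $s$. Jensen's inequality and stationarity now give
$$\mathbb E\|\rho\|_2\le\sqrt b\ \mathbb E\Big[\mathbf 1_K(z)\sum_{s=0}^{m-1}q_s(z)\Big]=\sqrt b\ \mathbb E\sum_{i:\,w_i\in K}\frac1{\#\{j\in[i,m]:w_j\in K\}}.$$
The last sum is $H_v$ if the walk makes $v\ge1$ visits to $K$, and zero if it makes none. ∎

### C.7 Proposition 4.2

A decoder also works in smaller dimensions: add dummy coordinates and fill them with random bits. Set
$$m=\lceil8R\log(2n)\rceil,\qquad k=40\big(1+\lceil b\log_2m\rceil\big).$$
We first describe an experiment that generates its own input pair.

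1. Draw $T$ as in Lemma 4.3, $Z$ as in (4), and independent uniform $\xi_1,\dots,\xi_k\in\{0,1\}^T$. The *fibre* at $t\in\Gamma$ is the subcube through $Z(t)$ with free coordinates $T$. Let $z(t,j)$ be its point whose $T$-coordinates are $\xi_j$.
2. For each $t$ and each ordered pair $j\ne j'$, run the given decoder in the fibre on $(z(t,j),z(t,j'))$, with fresh randomness. Choose $\phi_t:[k]\to\mathbb R$ to minimize the number of outputs that differ from $\phi_t(j')-\phi_t(j)$.
3. Give each grid edge $(t,t')$, in a fixed orientation, the label
$$\operatorname{median}_j\big[\phi_t(j)+\omega(z(t,j),z(t',j))-\phi_{t'}(j)\big].$$
4. A function $\hat F:\Gamma\to\mathbb R$ *violates* a line if $\hat F(t')-\hat F(t)$ differs from the label on some edge of that line. Choose $\hat F$ to minimize the cost of its violated lines.
5. Independently draw uniform $t,t'\in\Gamma$ and a uniform pair $j\ne j'$. For $u=z(t,j)$ and $v=z(t',j')$, output
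$$\hat F(t')+\phi_{t'}(j')-\hat F(t)-\phi_t(j).$$

The experiment nonadaptively reads at most $m^b(k^2Q+bk)\le n^{Cb}Q$ edges.

**Errors within fibres.** Let $\beta_t$ be the density of $B$ in the fibre at $t$, so that $\mathbb E\beta_t=\beta$. Let $e_t$ be the fraction of wrong outputs in step 2. Given $T$ and $Z$, its mean is at most $A\beta_t$.

Define $F(t)$ as a most frequent value of $f(z(t,j))-\phi_t(j)$, and call $j$ *good at $t$* if it attains this value. By minimality of $\phi_t$, at most a $2e_t$ fraction of pairs receive different values. Every index differs from at least as many indices as lie outside the largest class. So at most a $2e_t$ fraction of indices are not good. In step 5, both indices are therefore good except with probability $4A\beta$.

**Errors on the grid.** Let $Y=200A\,\mathbf 1_B$ and $K=\{Y_T\ge1\}$. Let $E$ be the event that every $t$ with $Z(t)\notin K$ has $e_t<1/20$ and has fewer than $k/20$ of its samples in $B$.

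The ordered pairs in step 2 split into perfect matchings. Given $T$ and $Z$, each matching supplies $k/2$ independent trials. For $Z(t)\notin K$ we have $55A\beta_t<1/2$. By (6), each of the two requirements at such a $t$ fails with probability at most
$$(55A\beta_t)^{k/40}\le55A\beta_t\,m^{-b}.$$
Hence $\mathbb P(E^c)\le110A\beta$.

On $E$, consider an edge with $Z(t),Z(t')\notin K$. More than $14/20$ of the indices are good at both ends and have both samples outside $B$. The label of this edge is then $F(t')-F(t)$. So $F$ violates only lines of $\mathcal L_K$.

By step 4 and subadditivity, $\hat F-F$ is constant on all lines outside a family of cost at most $2\operatorname{cost}(\mathcal L_K)$. The output in step 5 is correct if both indices are good and $\hat F-F$ takes the same value at $t$ and $t'$. We apply Lemma 4.4, then Lemma 4.5 conditionally on $T$, and then Lemma 4.3. The failure probability is at most
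$$114A\beta+8\,\mathbb E\operatorname{cost}(\mathcal L_K)\le C\sqrt b\,H_m\Big(1+\frac mR\Big)A\beta\le C\sqrt b\,A\beta\log^2n.\tag{9}$$

**Prescribing the input.** The vector $Z(t)\oplus Z(t')$ is a sum of $\|t-t'\|_1$ independent lazy increments. This number is at most $bm$ and has mean at least $bm/4$. With probability at least $1/8$, it is therefore at least $bm/8\ge n\log(2n)$.

In that case every coordinate is chosen with probability at least $1/2$, and conditionally on this event the sum is uniform. Also $Z(t)$, $\xi_j$ and $\xi_{j'}$ are uniform and independent of each other and of the increments. Every pair $(u,v)$ thus has probability at least $4^{-n}/16$.

On input $(u,v)$, the new decoder samples the experiment conditioned on producing that pair. This conditional law does not depend on the instance, so the decoder is nonadaptive. For uniform inputs, its failure probability is at most $16$ times (9). ∎

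### C.8 Theorem 4.1

Dimension $1$ has a $(2,1)$-decoder. Apply Proposition 4.2 a total of $d$ times with $b=\lceil L^{1/d}\rceil$. Since $L\le b^d\le2^dL\le L^2$, every dimension up to $L$ has an $(A,Q)$-decoder with
$$A\le\sqrt L\,(C\log L)^{2d},\qquad Q\le\exp(Cd\,L^{1/d}\log L).$$
Choose the constant in the theorem so that $2A\delta\le1/200$. The predictor defines an instance on $2^{[L]}$: the edge from $I$ to $I\cup\{i\}$ has value $\omega(I,i)$, and its reverse has the opposite value. Reading an edge takes one pass.

**One noise level.** Given $u,v$, draw $w$ uniformly from the smallest subcube containing both. Run the decoder in this subcube on $(u,w)$ and on $(w,v)$, and add the results.

Suppose that $u,v$ are independent with law $\mu_\lambda$. Given the subcube, each of them is uniform in it. In particular, the expected density of $B$ in the subcube is $\mu_\lambda(B)$. The routine therefore fails with probability at most $2A\delta$.

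**Across noise levels.** Let $J=\lceil100\pi\sqrt L\rceil$ and $\theta_s=\pi s/(2J)$ for $0\le s\le J$. By (5), consecutive laws $\nu_{\theta_s}$ are within total variation distance $1/200$. The routine thus fails with probability at most $1/100$ on independent samples from consecutive laws.

Draw $k$ independent samples from each law, and run the routine on all $k^2$ pairs between consecutive layers. These pairs split into $k$ perfect matchings. By (6), for a suitable $k=O(\log L)$, fewer than $1/20$ of the estimates between any two consecutive layers are wrong, except with probability $1/L$.

Every sample in layer $0$ is $\emptyset$ and receives the value $0$. For each later sample, take the median over the previous layer of the assigned value plus the estimated difference. Suppose that at most $1/5$ of the previous values are wrong. A new value can then be wrong only if at least $1/4$ of its incoming estimates are wrong, which holds for at most $1/5$ of the new samples.

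By induction, at most $1/5$ of the values in the last layer are wrong. Every sample there is $[L]$, so the median of their values is $f([L])$. The total number of passes is at most $2Jk^2Q$, and all of them are chosen in advance.

For the final statement, take $d=\lfloor\gamma\log L/(3\log\log L)\rfloor$. For large $L$, we have $(C\log L)^{2d}\le L^\gamma$ and $L^{1/d}\le(\log L)^{4/\gamma}$. ∎
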